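# A Short Proof of the Quantum Natural Policy Gradient Guarantee via an Exact Formula for the Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Quantum Natural Policy Gradient (QNPG) algorithm of Xu and Aggarwal, whose main theorem bounds the average optimality gap by $\sqrt{\epsilon_{\mathrm{bias}}}+\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-1.5})$ oracle queries. We derive the error bound from one identity: the optimality gap of a policy equals an exponentially weighted average of the compatible approximation residual along a curve starting at that policy. The identity follows from the chain rule. It replaces both the original error analysis and the shorter route of Naskar et al. through gradient domination and Ekeland's principle. We also correct a factor of $\sqrt2$ in the printed theorem, and separately prove a stronger bound that involves the residual only at the iterates.

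## 1. Introduction

Policy gradient methods are a standard approach to reinforcement learning (RL) in large state spaces. For general parameterized policies, their global guarantees contain a floor $\sqrt{\epsilon_{\mathrm{bias}}}$, which measures how well the score function approximates the advantage. A classical Natural Policy Gradient (NPG) method comes within $\epsilon$ of this floor using $\mathcal O(\epsilon^{-2})$ samples (Mondal & Aggarwal, 2024). With quantum access to the Markov Decision Process (MDP), QNPG does so using $\tilde{\mathcal O}(\epsilon^{-1.5})$ queries (Xu & Aggarwal, 2025, Theorem 3). This paper gives a short proof of that theorem for the same algorithm.

### 1.1 Challenges and Contributions

The query count is a multiplication, so the work lies in the error bound. We know of two earlier routes to it.

The original proof imports an outer loop inequality from Mondal & Aggarwal (2024), which rests on a regret lemma and a stationarity lemma. It then bounds the truncation errors and solves two recursions, for the bias and the mean-square error of the inner loop.

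The shortest route comes from Naskar et al. (2026, Corollary 3.6). They discovered that the standard assumptions, imposed at every parameter, place *every* policy in the class within the floor. Their proof bounds the gap by the gradient norm, uses Ekeland's variational principle to find nearly stationary points of nearly minimal value, and passes to the limit. Although stated for classical RL, their result implies the QNPG error bound.

That uniform bound is their discovery, and we give a more direct proof of it. Along a suitable curve, the performance difference lemma becomes a scalar equation $y-\dot y=\text{residual}$, which can be solved exactly. Neither gradient domination nor nearly stationary points are needed. Their argument is already short, so the saving over it is much smaller than the saving over the original proof.

Our contributions are as follows.

- We give an exact formula for the optimality gap (Lemma 3). Jensen's inequality and a query count then yield the QNPG theorem (Theorem 1).
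- We show that the printed theorem needs a normalization correction, and that the corrected constant is optimal (Appendix C).
- As a supplement, not used for Theorem 1, we prove a bound that depends on the progress of the algorithm (Theorem 2).

### 1.2 Related Work and Preliminaries

**Natural Policy Gradient:** Agarwal et al. (2021) track the Kullback–Leibler (KL) divergence from an optimal policy while moving along the natural gradient of the value. We exchange the two roles and track the value while moving along the natural gradient of the divergence. The two derivatives agree because the Fisher matrix is symmetric. Integrating along the resulting curve is the classical method of characteristics.

**Quantum Mean Estimation:** QNPG calls the following subroutine, which builds on Cornelissen et al. (2022). Apart from textbook analysis, its specification is the only result we import. Theorem 1 uses only its cost.

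**Lemma 1** (Sidford & Zhang, 2023, Theorem 4). *Let $X\in\mathbb R^m$ satisfy $\mathbb E\|X-\mathbb EX\|^2\le M^2$, and let $0<\sigma\le M$. Suppose we can apply a unitary preparing $\sum_x\sqrt{\Pr(X=x)}\,|x\rangle|\mathrm{garbage}(x)\rangle$, and its inverse. Then $\mathtt{QVarianceReduce}(X,\sigma^2)$ returns $\tilde X$ with $\mathbb E\tilde X=\mathbb EX$ and $\mathbb E\|\tilde X-\mathbb EX\|^2\le\sigma^2$, using $\tilde{\mathcal O}(M\sqrt m/\sigma)$ queries in expectation.*

## 2. Formulation

### 2.1 MDP Formulation

Consider an MDP with finite state and action spaces, reward $r(s,a)\in[0,1]$, transition kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The value, advantage and occupancy of a policy $\pi$ are

$$
\begin{aligned}
V^\pi(s)&=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big],\\
A^\pi(s,a)&=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\pi(s')-V^\pi(s),\\
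\nu^\pi(s,a)&=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a\mid s_0\sim\rho,\pi).
\end{aligned}
$$

Let $\{\pi_\theta\}_{\theta\in\mathbb R^d}$ be a family of positive policies with scores $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, and let $J(\theta)=\mathbb E_{s\sim\rho}V^{\pi_\theta}(s)$. Fix an optimal policy $\pi^*$, with value $J^*$ and occupancy $\nu^*$. The optimality gap is

$$
\Delta(\theta)=J^*-J(\theta)\in\big[0,\tfrac1{1-\gamma}\big].
$$

### 2.2 Quantum Access to an MDP

We use the access model of Xu & Aggarwal (2025). The learner can apply the following unitaries and their inverses:

$$
\begin{aligned}
\mathcal U_\rho&:|0\rangle\mapsto\textstyle\sum_s\sqrt{\rho(s)}\,|s\rangle,\\
\mathcal U_P&:|s,a,0\rangle\mapsto|s,a\rangle\textstyle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle,\\
\Pi&:|\theta,s,0\rangle\mapsto|\theta,s\rangle\textstyle\sum_a\sqrt{\pi_\theta(a|s)}\,|a\rangle.
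\end{aligned}
$$

Sample complexity is the expected number of such calls. As in that work, rewards and scores are computable without further calls, and rounding is ignored.

## 3. The QNPG Algorithm

The Fisher matrix and the NPG direction are

$$
F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top],\qquad \omega^*_\theta=F(\theta)^\dagger\nabla J(\theta).
$$

For a trajectory $(s_0,a_0,\dots,s_{N-1},a_{N-1})$ of $\pi_\theta$, put $Z_n=\sum_{t\le n}\psi_\theta(s_t,a_t)$ and

$$
\hat g(\theta)=\sum_{n<N}\gamma^nr(s_n,a_n)Z_n,\qquad
\hat F(\theta)=(1-\gamma)\sum_{n<N}\gamma^n\psi_\theta(s_n,a_n)\psi_\theta(s_n,a_n)^\top. \tag{1}
$$

**Algorithm 1** (Xu & Aggarwal, 2025). The inputs are $\theta_0,w_0\in\mathbb R^d$, integers $K,H,N$, accuracies $\hat\sigma_g,\hat\sigma_F$ and learning rates $\eta,\alpha$. For $k=0,\dots,K-1$:

1. *Inner loop.* Starting from $w_0$, for $h=0,\dots,H-1$, use fresh subroutine calls to compute
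$$
\begin{aligned}
\tilde g_h&=\mathtt{QVarianceReduce}(\hat g(\theta_k),\hat\sigma_g^2),\\
\tilde F_h&=\mathtt{QVarianceReduce}(\hat F(\theta_k),\hat\sigma_F^2),\\
w_{h+1}&=w_h-\alpha(\tilde F_hw_h-\tilde g_h).
\end{aligned}
$$
2. *Outer loop update.* Set $\theta_{k+1}=\theta_k+\eta w_H$.

The output is $\{\theta_k\}_{k=0}^{K-1}$.

## 4. Global Convergence Analysis

We first bound the gap of the outer iterates and then count the queries of the inner loop.

### 4.1 Outer Loop Analysis

Define the compatible approximation residual, its mean, and the mean score by

$$
\xi_\theta(s,a)=\frac{A^{\pi_\theta}(s,a)}{1-\gamma}-\psi_\theta(s,a)^\top\omega_\theta^*,\qquad
\bar\xi(\theta)=\mathbb E_{\nu^*}\xi_\theta,\qquad
\bar\psi(\theta)=\mathbb E_{\nu^*}\psi_\theta .
$$

The assumptions are imposed for all $\theta,\theta'\in\mathbb R^d$ and all $(s,a)$.

**Assumption 1.** $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le B\|\theta-\theta'\|$.

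**Assumption 2.** $\mathbb E_{\nu^*}[\xi_\theta^2]\le\epsilon_{\mathrm{bias}}$.

**Assumption 3.** $F(\theta)\succeq\mu_FI$ for a constant $\mu_F>0$.

Xu & Aggarwal print Assumption 2 with a factor $\frac12$ on its left side. With that convention, $\sqrt{\epsilon_{\mathrm{bias}}}$ must be read as $\sqrt{2\epsilon_{\mathrm{bias}}}$, both below and in their theorem. Appendix C shows that no smaller constant is valid.

The state occupancy is $(1-\gamma)\rho^\top(I-\gamma P_\theta)^{-1}$, where $P_\theta$ is the state transition matrix of $\pi_\theta$. Hence Assumption 1 makes $J$ continuously differentiable and $F$ continuous. The next lemma restates the performance difference lemma of Kakade & Langford (2002).

**Lemma 2.** *For every $\theta$,*

$$
\bar\xi(\theta)=\Delta(\theta)-\bar\psi(\theta)^\top\omega^*_\theta. \tag{2}
$$

*Proof.* Along a trajectory of $\pi^*$,

$$
\mathbb EA^{\pi_\theta}(s_t,a_t)=\mathbb E\big[r(s_t,a_t)+\gamma V^{\pi_\theta}(s_{t+1})-V^{\pi_\theta}(s_t)\big].
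$$

Multiplying by $\gamma^t$ and summing gives $\frac1{1-\gamma}\mathbb E_{\nu^*}A^{\pi_\theta}=\Delta(\theta)$. ∎

We now read (2) as a linear differential equation for $\Delta$.

**Lemma 3.** *Under Assumptions 1 and 3, for every $\theta$ there is a curve $(x_t)_{t\ge0}$ in $\mathbb R^d$ with $x_0=\theta$ such that*

$$
J^*-J(\theta)=\int_0^\infty e^{-t}\,\bar\xi(x_t)\,dt. \tag{3}
$$

*Proof.* The vector field $v=-F^{-1}\bar\psi$ is continuous and has norm at most $G/\mu_F$. By Peano's existence theorem, $\dot x_t=v(x_t)$, $x_0=\theta$, therefore has a solution for all $t\ge0$. Since $F$ is symmetric,

$$
\bar\psi^\top\omega^*=\bar\psi^\top F^{-1}\nabla J=v^\top\nabla\Delta .
$$

The chain rule and (2) give

$$
\frac{d}{dt}\big[e^{-t}\Delta(x_t)\big]=-e^{-t}\,\bar\xi(x_t).
$$

Integrate over $[0,\infty)$, using that $\Delta$ is bounded. ∎

The weight $e^{-t}$ integrates to one, and $\bar\xi\le\sqrt{\epsilon_{\mathrm{bias}}}$ by Assumption 2 and Jensen's inequality. Hence

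$$
J^*-J(\theta)\le\sqrt{\epsilon_{\mathrm{bias}}}\qquad\text{for every }\theta\in\mathbb R^d. \tag{4}
$$

This is the bound of Naskar et al. (2026) in the present normalization.

### 4.2 Inner Loop Analysis

Since (4) holds wherever the iterates land, only the cost of the inner loop remains to be bounded.

**Lemma 4.** *Let Assumption 1 hold, with $0<\hat\sigma_g\le G/(1-\gamma)^2$ and $0<\hat\sigma_F\le G^2$. The expected number of oracle calls in one inner iteration is*

$$
\tilde{\mathcal O}\left(N\left[\frac{G\sqrt d}{(1-\gamma)^2\hat\sigma_g}+\frac{G^2d}{\hat\sigma_F}\right]\right).
$$

The proof (Appendix A) inserts the norm bounds for the estimators (1) into Lemma 1.

### 4.3 Final Result

Averaging (4) over the iterates and multiplying the cost in Lemma 4 by $KH$ gives the main theorem (Appendix B).

**Theorem 1** (Theorem 3 of Xu & Aggarwal, 2025). *Let Assumptions 1–3 hold and let $\epsilon>0$ be sufficiently small. Run Algorithm 1 with any learning rates and with*

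$$
H,N=\mathcal O(\log\epsilon^{-1}),\quad K=\mathcal O(\epsilon^{-1}),\quad
\hat\sigma_g^2=\Theta(\epsilon),\quad\hat\sigma_F^2=\Theta((1-\gamma)^4\epsilon). \tag{5}
$$

*Then*

$$
J^*-\frac1K\sum_{k=0}^{K-1}\mathbb E[J(\theta_k)]\le\sqrt{\epsilon_{\mathrm{bias}}}+\epsilon. \tag{6}
$$

*The sample complexity is $\tilde{\mathcal O}(\epsilon^{-1.5})$ and the iteration complexity is $\mathcal O(\epsilon^{-1})$.*

As Naskar et al. point out for classical guarantees of this form, the initial policy already meets the bound. Thus (6) alone does not certify a benefit from quantum queries. The following supplement replaces the worst-case floor by the residual at the iterates. Put

$$
L=\frac{B}{(1-\gamma)^2}+\frac{2G^2}{(1-\gamma)^3}.
$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, and fix $0<\eta\le\mu_F/(2L)$ and $0<\alpha\le1/G^2$. For $0<\epsilon\le1$, there are parameters of the orders (5) for which Algorithm 1 satisfies*

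$$
J^*-\frac1K\sum_{k=0}^{K-1}\mathbb E[J(\theta_k)]\le\frac1K\sum_{k=0}^{K-1}\mathbb E[\bar\xi(\theta_k)]+\epsilon. \tag{7}
$$

Since $\mu_F\le G^2$, these ranges include the original rates $\eta=\mu_F^2/(4G^2L)$ and $\alpha\le\mu_F/(56G^4)$. By (2), an algorithm that stays at $\theta_0$ violates (7) whenever $\bar\psi(\theta_0)^\top\omega^*_{\theta_0}>\epsilon$. The proof (Appendix D) uses one recursion for the inner loop and one potential for the outer loop.

## 5. Conclusion

Under the assumptions of the QNPG theorem, the optimality gap is exactly an average of approximation residuals. The theorem follows from this identity and the cost of quantum mean estimation. The accuracy of the inner loop matters only for finer statements such as Theorem 2. A natural next question is whether $\tilde{\mathcal O}(\epsilon^{-1.5})$ queries suffice under the exploratory conditions of Naskar et al. (2026), which allow the initial policy to be far from optimal.

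## Appendix A. Proof of Lemma 4

We use the standard trajectory preparation (Jerbi et al., 2023; Xu & Aggarwal, 2025). Apply $\mathcal U_\rho$, and then alternate $\Pi$ and $\mathcal U_P$, writing to fresh registers. After $2N$ calls, the state is $\sum_\tau\sqrt{p_\theta(\tau)}\,|\tau\rangle$, where $p_\theta$ is the trajectory law. Computing either estimator in (1) reversibly gives the unitary required by Lemma 1, with the trajectory as garbage.

The vector $\hat g\in\mathbb R^d$ has norm at most $G\sum_{n\ge0}(n+1)\gamma^n=G/(1-\gamma)^2$. The matrix $\hat F$, viewed in $\mathbb R^{d^2}$, has norm at most $G^2$, because the Frobenius norm of $\psi\psi^\top$ is $\|\psi\|^2$. Apply Lemma 1 with $(m,M)=(d,G/(1-\gamma)^2)$ and with $(m,M)=(d^2,G^2)$. ∎

## Appendix B. Proof of Theorem 1

Inequality (4) holds at every realization of every $\theta_k$. Averaging gives (6), even without the term $\epsilon$. There are $K=\mathcal O(\epsilon^{-1})$ outer iterations and $KH$ inner iterations. By Lemma 4 and (5), the expected number of calls is

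$$
\tilde{\mathcal O}\left(KHN\,\frac{G\sqrt d+G^2d}{(1-\gamma)^2\sqrt\epsilon}\right)=\tilde{\mathcal O}(\epsilon^{-1.5}).\qquad\blacksquare
$$

## Appendix C. Details of the Normalization

Take one state, actions $a\in\{0,1,2\}$ and reward $\mathbf 1\{a=0\}$. For $0<c<1$ and $\theta\in\mathbb R$, let

$$
\pi_\theta(a)=\tfrac13\big(1+c\cos(\theta-2\pi a/3)\big).
$$

This family is positive, smooth and periodic, so Assumption 1 holds. Assumption 3 holds because $F\ge\sum_a(\partial_\theta\pi_\theta(a))^2=c^2/6$.

Write $p=\pi_\theta(0)$ and $p'=\partial_\theta p$. The measure $\nu^*$ is concentrated on action $0$, and

$$
\Delta(\theta)=\frac{1-p}{1-\gamma},\qquad
\xi_\theta(0)=\frac1{1-\gamma}\Big(1-p-\frac{(p')^2}{pF}\Big).
$$

Since $p'$ is the covariance of $\mathbf 1\{a=0\}$ and $\psi_\theta$ under $\pi_\theta$, Cauchy–Schwarz gives $(p')^2\le p(1-p)F$. Hence $0\le\xi_\theta(0)\le q:=\frac{2+c}{3(1-\gamma)}$.

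The printed assumption $\frac12\mathbb E_{\nu^*}\xi_\theta^2\le\epsilon_{\mathrm{bias}}$ therefore holds with $\epsilon_{\mathrm{bias}}=q^2/2$. However, every $\theta$ satisfies

$$
\Delta(\theta)\ge\frac{2-c}{3(1-\gamma)}=\frac{2-c}{2+c}\sqrt{2\epsilon_{\mathrm{bias}}}.
$$

Letting $c\to0$ shows that, with this convention, no algorithm can guarantee a floor $C\sqrt{\epsilon_{\mathrm{bias}}}$ with $C<\sqrt2$.

## Appendix D. Proof of Theorem 2

Write $\mu=\mu_F$ and $W=G/(\mu(1-\gamma)^2)$, and note that $\mu I\preceq F\preceq G^2I$. Let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, using the operator norm for matrices. This norm is at most the Frobenius norm controlled by Lemma 1.

**Smoothness and truncation.** We have $J=\sum_n\gamma^n\sum_\tau p_\theta(\tau)r(s_n,a_n)$, where $\tau$ ranges over trajectories ending at time $n$. Here $\nabla p_\theta=p_\theta Z_n$ and $\|Z_n\|\le(n+1)G$. Along a unit-speed line, $p_\theta Z_n$ is Lipschitz, and almost everywhere its derivative has norm at most $p_\theta[(n+1)^2G^2+(n+1)B]$. Summing over $\tau$ and $n$ shows that $\|\nabla J\|\le\mu W$ and that $\nabla J$ is $L$-Lipschitz. In particular, $\|\omega_\theta^*\|\le W$.

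The expectations of the sums (1) are the first $N$ terms of the series for $\nabla J$ and $F$. Bounding the tails, with $N+j+1\le(N+1)(j+1)$, gives

$$
\|\mathbb E\hat g-\nabla J\|\le(N+1)\gamma^N\mu W,\qquad\|\mathbb E\hat F-F\|\le\gamma^NG^2. \tag{8}
$$

**Parameters.** Set

$$
\delta=\frac{\mu\epsilon}{30G},\qquad\sigma^2=\frac{\mu\epsilon}{243},\qquad\hat\sigma_g=\sigma,\qquad\hat\sigma_F=\frac\sigma W.
$$

Then $\delta\le\sigma\le\mu W/4$. Let $N$ and $H$ be the least positive integers with

$$
(N+1)\gamma^NG^2W\le\delta,\qquad(1-\alpha\mu/2)^H(\|w_0\|+W)\le\delta/\mu.
$$

These choices have the orders (5), and the two errors in (8) are at most $\delta$ and $\delta/W$.

**Inner loop.** Condition on $\theta_k$ and omit it from the notation. Consider any input pairs, independent across $h$, with $\|\tilde g_h-\nabla J\|_{L^2}\le u$ and $\|\tilde F_h-F\|_{L^2}\le u/W$, where $u\le\mu W/2$. Since $F\omega^*=\nabla J$,

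$$
w_{h+1}-\omega^*=(I-\alpha\tilde F_h)(w_h-\omega^*)+\alpha\big[(\tilde g_h-\nabla J)-(\tilde F_h-F)\omega^*\big].
$$

The matrix $\tilde F_h$ is independent of $w_h$, and $\|I-\alpha\tilde F_h\|_{L^2}\le1-\alpha\mu+\alpha u/W\le1-\alpha\mu/2$. Minkowski's inequality, a standard tool for such recursions (Bach & Moulines, 2013), gives

$$
\|w_{h+1}-\omega^*\|_{L^2}\le(1-\alpha\mu/2)\|w_h-\omega^*\|_{L^2}+2\alpha u .
$$

Hence $\|w_H-\omega^*\|_{L^2}\le(\delta+4u)/\mu$.

By Lemma 1 and (8), the actual inputs qualify with $u=2\sigma$. As in Mondal & Aggarwal (2024), the means $\mathbb Ew_h$ themselves form a noiseless run, by independence. Its inputs are $(\mathbb E\hat g,\mathbb E\hat F)$, which qualify with $u=\delta$. The same estimate thus gives both

$$
\|w_H-\omega^*\|_{L^2}\le9\sigma/\mu\qquad\text{and}\qquad\|\mathbb Ew_H-\omega^*\|\le5\delta/\mu. \tag{9}
$$

**Outer loop.** We add the divergence and the gap, as is done in policy mirror descent (Lan, 2023):

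$$
D(\theta)=\mathbb E_{\nu^*}\log\frac{\pi^*(a|s)}{\pi_\theta(a|s)},\qquad\Phi=D+\frac BL\Delta\ge0.
$$

Since $B/L\le(1-\gamma)^2$, we have $\Phi\le D+1$. Moreover, $\nabla\Phi=-\bar\psi-\frac BL\nabla J$ has norm at most $2G$ and is $2B$-Lipschitz. By (2) and Assumption 3,

$$
\nabla\Phi^\top\omega^*\le\bar\xi-\Delta-\frac{B\mu}L\|\omega^*\|^2.
$$

Still conditioning on $\theta_k$, smoothness gives

$$
\begin{aligned}
\frac{\mathbb E\Phi(\theta_{k+1})-\Phi(\theta_k)}\eta
&\le\nabla\Phi^\top\omega^*+2G\|\mathbb Ew_H-\omega^*\|+2B\eta\big(\|\omega^*\|^2+\|w_H-\omega^*\|_{L^2}^2\big)\\
&\le\bar\xi(\theta_k)-\Delta(\theta_k)+\frac{10G\delta}\mu+\frac{81\sigma^2}\mu .
\end{aligned}
$$

The second line uses (9) and $2B\eta\le B\mu/L\le\mu$. Its last two terms each equal $\epsilon/3$. Taking total expectations and summing over $k$ yields

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\Delta(\theta_k)-\bar\xi(\theta_k)\big]\le\frac{D(\theta_0)+1}{\eta K}+\frac{2\epsilon}3.
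$$

The choice $K=\lceil3(D(\theta_0)+1)/(\eta\epsilon)\rceil$ proves (7). ∎
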